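\documentclass[12pt]{report}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\Since}{\mathbin{\mathbf{S}}}
\newcommand{\Pa}{\mathbf{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\fut}[1]{\langle #1?\rangle}
\newcommand{\pst}[1]{\langle #1?\rangle^{-1}}
\newcommand{\pt}{\mathsf{pt}}
\newcommand{\fin}{\mathsf{fin}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\CLRV}{\mathrm{CLRV}}
\newcommand{\XF}{\mathrm{XF}}

\title{LTL with Local and Remote Data Constraints\\ over Every Infinite Linear Order}
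\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\chapter*{Abstract}

Bhaskar combined constraint LTL with the logic of repeating values. He proved satisfiability decidable when the domain is dense and open and the ordered (local) variables are never compared with the repeating (remote) ones. We prove that his logic is decidable, and 2EXPSPACE-complete, over every fixed infinite linear order. This includes the open cases $\mathbb{N}$ and $\mathbb{Z}$. The result still holds if local variables are given order and freshness constraints at unbounded distance, and if remote variables may be bounded by local ones from one side. Bounds from both sides, or equalities, between the two kinds of variables make satisfiability undecidable over every infinite linear order. The same reduction shows that his logic of remote constraints is undecidable without past constraints, which answers his second question.

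\chapter{Introduction}

Linear temporal logic (LTL) describes infinite executions by means of propositions. Executions often carry data, such as time stamps or identifiers, and one then wants to compare variables that range over an infinite set. Two kinds of comparison have been studied at length.

Constraint LTL has \emph{local} constraints such as $x<\X y$, which relate values a fixed number of steps apart. Demri and D'Souza \cite{DD07} showed that its satisfiability problem is in PSPACE over dense open orders, over $\mathbb{N}$ and over $\mathbb{Z}$. Segoufin and Toru\'nczyk \cite{ST11} decided emptiness for the corresponding automata over general linear orders, under computability assumptions on the order. Some comparisons at a distance are known to be harmless. Toru\'nczyk and Zeume \cite{TZ22} let register automata refer to suprema and infima of future values. Bhaskar and Praveen \cite{BP23} let constraints access past positions that are selected by regular expressions over a finite alphabet.

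The logic of repeating values of Demri, D'Souza and Gascon \cite{DDG12} has no order. It has instead \emph{remote} constraints such as $x\approx\X\F y$, which says that the present value of $x$ is taken by $y$ at some later time. Demri, Figueira and Praveen \cite{DFP16} showed that this logic is 2EXPSPACE-complete. With repetitions in the past it remains decidable, but becomes at least as hard as Petri net reachability.

Bhaskar \cite{B22} joined the two logics into a logic $\CLRV^{\XF}(\D)$ with two kinds of variables. Local variables are compared by order, at a fixed distance. Remote variables are compared by equality, at any distance. The two kinds are never compared with each other. His main theorem says that satisfiability is decidable when $\D$ is dense and open, and he notes that past repetitions can be added. Using past repetitions, he proves two further logics undecidable: one with equalities between the two kinds of variables, and a logic $\mathrm{LRC}^{\top}(\D)$ in which the same variables have remote order and equality constraints. He asks whether $\CLRV^{\XF}(\D)$ is decidable over $\mathbb{N}$ and $\mathbb{Z}$, and whether $\mathrm{LRC}^{\top}(\D)$ is undecidable without past repetitions.

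We strengthen this decidability theorem in three ways at once.
\begin{itemize}
\item \emph{The domain} may be any fixed infinite linear order. No density or effectiveness is assumed.
\item \emph{Local variables} may be compared at unbounded distance, in the future and in the past. The only restriction is that a repetition of a local value may be forbidden but not demanded.
\item \emph{The two kinds of variables may interact.} A formula may assert $r<x$, $r\le x$ and $r\not\approx x$, at any distance, for remote $r$ and local $x$. Remote variables may also be compared freely with rigid variables, whose values never change.
\end{itemize}
Satisfiability for this logic reduces in polynomial time to satisfiability for the logic of repeating values with past repetitions. It is 2EXPSPACE-complete when no past repetition is demanded, and PSPACE-complete when there are no remote variables. We also show that the restriction on local variables cannot be dropped, and we determine exactly which sets of relations may be asserted between the two kinds of variables. Both of Bhaskar's questions receive a positive answer.

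The proof in \cite{B22} realizes the local and the remote part of a symbolic model separately. That is not possible here. For example,
\[
\G\bigl(r\le x\;\wedge\;\X x\le x\;\wedge\;\neg(r\approx\X\F r)\bigr)
\]
is satisfiable over $\mathbb{Z}$ but not over $\mathbb{N}$, because the local variable $x$ leaves too little room for the remote variable $r$. We show that the values of any model can be arranged in linearly many regions, each of which behaves like a point, a finite chain, $\omega$, or the reverse of $\omega$. We give conditions on these regions that are necessary for every model and sufficient for periodic symbolic models. The strategy of approximating by conditions that are exact on periodic sequences comes from \cite{DD07}.

\medskip
\textbf{Outline}: Chapter 2 recalls the two underlying logics and the results that we quote. Chapter 3 defines the extended logic and proves the decidability and complexity results. Chapter 4 proves the undecidability results. Some remaining questions are listed in the Conclusion.

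\chapter{Preliminaries}

Throughout, $\D=(D,<,\approx)$ is an infinite set with a strict linear order and equality. It is fixed and is not part of the input. We write $\omega$ for the order type of $\mathbb{N}$ and $\omega^*$ for its reverse. Every infinite linear order contains a copy of one of them. For $J\subseteq D$ we put $J_{\ge d}=\{e\in J\mid e\ge d\}$, and similarly for the other comparisons. The symbol $\bowtie$ ranges over the six relations $<,\le,\approx,\not\approx,\ge,>$.

\section{Constraint LTL}

A \emph{node} is a pair $u=(i,x)$ of a position $\pos(u)=i\in\mathbb{N}$ and a variable. A \emph{model} $\sigma$ gives a value $\sigma(i,x)\in D$ to each node and a set of true propositions to each position. The \emph{local constraint} $\X^j x\bowtie\X^l y$ holds at $i$ if $\sigma(i+j,x)\bowtie\sigma(i+l,y)$. Exponents are written in unary.

Formulas are built from $\top$, propositions and constraints using $\neg,\wedge,\X,\U,\X^{-1},\Since$, with their usual meaning. The other Boolean connectives, $\F$ and $\G$ are abbreviations. We write $\Pa\phi$ for $\X^{-1}(\top\Since\phi)$, which says that $\phi$ held strictly earlier. A formula is satisfiable if it holds at position $0$ of some model. For formulas without constraints, satisfiability is PSPACE-complete \cite{SC85,LPZ85}.

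Fix finitely many variables. A \emph{frame sequence} gives, for each $i$, a total preorder (a \emph{frame}) on the nodes at positions $i$ and $i+1$, such that consecutive frames agree on their common nodes. Every model induces a frame sequence.

\begin{lemma}[{\cite[Lemmas 4.2 and 5.3]{DD07}}]\label{lem:Q}
Every frame sequence is induced by a model over $\mathbb{Q}$.
\end{lemma}

Let $\preceq$ be the transitive closure of the union of the frames. It is a preorder on nodes, and its equivalence classes are called \emph{classes}. A \emph{path} is a finite or infinite sequence of nodes at positions $i,i+1,i+2,\dots$. It is \emph{ascending} if each node is $\preceq$ the next, and \emph{descending} if each node is $\succeq$ the next. A path may be both. The following observation is in the spirit of the path arguments of \cite{DD07}.

\begin{lemma}\label{lem:path}
On the nodes of a single frame, $\preceq$ coincides with that frame. Let $u\preceq v$. If $\pos(u)<\pos(v)$, there is an ascending path from $u$ to $v$. If $\pos(v)<\pos(u)$, there is a descending path from $v$ to $u$.
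\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:Q}. For the others, take a shortest chain $u=u_0\preceq\dots\preceq u_m=v$ in which neighbours share a frame. By the first claim and minimality, $u_h$ and $u_{h+2}$ never share a frame, so their positions differ by exactly $2$. Hence the positions along the chain move by one step at a time, always in the same direction.
\end{proof}

\section{Logics of Repeating Values}

Following \cite{DFP16}, we use \emph{remote constraints} that carry a formula $\theta$, called a \emph{test}:
\begin{itemize}
\item $\sigma,i\models x\bowtie\fut{\theta}y$ iff some $j>i$ has $\sigma,j\models\theta$ and $\sigma(i,x)\bowtie\sigma(j,y)$;
\item $\sigma,i\models x\bowtie\pst{\theta}y$ iff some $j<i$ has $\sigma,j\models\theta$ and $\sigma(i,x)\bowtie\sigma(j,y)$.
\end{itemize}
For $\theta=\top$ we write $x\bowtie\X\F y$ and $x\bowtie\X\F^{-1}y$.

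The logic PLRV has all local and remote constraints with relation $\approx$ or $\not\approx$. Its fragment LRV has no past remote constraints. The fragment $\mathrm{CLTL}^{\XF}$ of LRV has $x\approx\X\F y$ as its only form of remote constraint. Satisfiability in these logics does not depend on the infinite set $D$. Propositions add nothing to them, since each can be replaced by an equality between two new variables.

\begin{theorem}[\cite{DDG12,DFP16}]\label{thm:lrv}
Over infinite models, satisfiability is decidable for PLRV and 2EXPSPACE-complete for LRV. The lower bound holds already for $\mathrm{CLTL}^{\XF}$.
\end{theorem}

\section{Faulty Counter Automata}

A counter automaton has finitely many states, an initial state, a set of accepting states, and transitions labelled $\mathrm{inc}(c)$, $\mathrm{dec}(c)$ or $\mathrm{zero}(c)$ for counters $c$. Counters range over $\mathbb{N}$ and start at $0$. In the \emph{incrementing} semantics they may also increase spontaneously at any time. In the \emph{lossy} semantics they may decrease spontaneously.

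\begin{theorem}\label{thm:faulty}
It is undecidable whether a counter automaton has an infinite run that visits accepting states infinitely often. This holds for the incrementing semantics \cite[Theorem 2.9(b)]{DL09} and for the lossy semantics \cite{M03,S10}.
\end{theorem}

\chapter{Decidability of an extension of CLRV$^{\mathbf{XF}}$}

\section{Introduction}

Variables are now either \emph{local} or \emph{remote}. Some local variables are \emph{rigid}: a model must give them the same value at all positions. Consider the formulas
\begin{align*}
\phi::={}&\top\mid p\mid \X^i x\bowtie\X^j y\mid x\bowtie\fut{\phi}y\mid x\bowtie\pst{\phi}y\\
&\mid\neg\phi\mid\phi\wedge\phi\mid\X\phi\mid\phi\U\phi\mid\X^{-1}\phi\mid\phi\Since\phi .
\end{align*}
An occurrence of a constraint, possibly inside a test, is \emph{positive} if it lies under an even number of negations, and \emph{negative} otherwise. A positive occurrence \emph{asserts} its relation $\bowtie$, and a negative one asserts the complement of $\bowtie$. For instance, $\neg(r\ge\X\F x)$ asserts $<$ from $r$ to $x$.

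Let $\R$ be a subset of the six relations. The logic $\CLRV[\R](\D)$ consists of the formulas in which every occurrence of a constraint obeys these rules:
\begin{enumerate}[(R1)]
\item If both variables are remote, the relation is $\approx$ or $\not\approx$.
\item If both variables are local and the constraint is $x\approx\fut{\theta}y$ or $x\approx\pst{\theta}y$, the occurrence is negative.
\item If one variable is remote and the other is local and not rigid, the asserted relation, read from the remote variable to the local one, belongs to $\R$.
\end{enumerate}
The logic $\CLRV^{\XF}(\D)$ of \cite{B22} has only local constraints between local variables and $\mathrm{CLTL}^{\XF}$ constraints between remote variables. It is a fragment of $\CLRV[\emptyset](\D)$.

We call $\R$ \emph{one-sided} if $\R\subseteq\{<,\le,\not\approx\}$ or $\R\subseteq\{>,\ge,\not\approx\}$. We call a formula \emph{forward} if no constraint $x\approx\pst{\theta}y$ between remote variables occurs positively in it.

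\begin{problem}
Given a formula of $\CLRV[\R](\D)$, is it satisfiable over $\D$?
\end{problem}

In this chapter we show that the problem is decidable for one-sided $\R$. Reversing the order exchanges the two cases, so we fix $\R=\{<,\le,\not\approx\}$.

\section{A normal form}

For propositions $p,q$ and variables $x,y$, a \emph{requirement} is a statement of one of four forms:
\begin{itemize}
\item \emph{present}: $\sigma(i,x)\bowtie\sigma(i,y)$ at every $p$-position $i$;
\item \emph{future}: every $p$-position $i$ has a $q$-position $j>i$ with $\sigma(i,x)\bowtie\sigma(j,y)$;
\item \emph{past}: the same with $j<i$;
\item \emph{universal}: $\sigma(i,x)\bowtie\sigma(j,y)$ for every $p$-position $i$ and $q$-position $j>i$.
\end{itemize}
A PLRV formula is \emph{simple} if its constraints have the forms $x\approx y$, $x\approx\X y$, $x\approx\fut{\theta}y$ and $x\approx\pst{\theta}y$. A \emph{normal form} is a conjunction of:
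\begin{enumerate}[(N1)]
\item a formula $\chi$ whose constraints are local constraints between local variables, with exponents at most $1$, and which has a conjunct $\G(c\approx\X c)$ for each rigid $c$;
\item a simple PLRV formula $\xi$ over the remote variables;
\item $\G(r\le\hat r)$ for each remote variable $r$, where $\hat r$ is a local variable, the \emph{shadow} of $r$;
\item universal requirements with relation $\not\approx$ between local variables, called \emph{freshness requirements};
\item requirements between a remote and a local variable in which the local variable is rigid or the relation is $\not\approx$, called \emph{mixed requirements}.
\end{enumerate}

\begin{lemma}\label{lem:nf}
From a formula $\phi$ of $\CLRV[\R](\D)$ one can compute in polynomial time a normal form $\Phi$ with the following properties. Every model of $\Phi$ satisfies $\phi$. If $\phi$ is satisfiable, then $\Phi$ has a model in which every remote variable always equals its shadow. If $\phi$ is forward, then $\xi$ is in LRV. If $\phi$ has no remote variables, then neither has $\Phi$.
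\end{lemma}

\begin{proof}
\emph{Step 1: exponents.} Replace $\X^ic$ by $c$ for rigid $c$. For the other variables, replace $\X^ix$ by a new variable $x^{(i)}$ of the same kind, where $x^{(0)}=x$. Put the formulas $\G(c\approx\X c)$ and $\G(x^{(i+1)}\approx\X x^{(i)})$ into $\chi$ or $\xi$, as appropriate.

\emph{Step 2: naming.} Repeatedly take an innermost occurrence $\alpha$ of a constraint in $\phi$. Its test $\theta$, if it has one, contains no constraints. Replace the test by a new proposition $q$ and add $\G(q\Leftrightarrow\theta)$. Let $p$ be another new proposition. If the occurrence is positive, replace it by $p$ and add $\G(p\Rightarrow\alpha)$. Otherwise replace it by $\neg p$ and add $\G(p\Rightarrow\neg\alpha)$. This is correct because all constructs except negation are monotone in their subformulas, including tests.

Each added implication is a requirement with the asserted relation. A negated remote constraint gives a universal requirement, with the two sides exchanged if the constraint is a past one. The remaining formulas have no constraints and go into $\chi$.

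\emph{Step 3: two remote variables.} These requirements go into $\xi$, the universal ones being written with future constraints. As in \cite{DFP16}, remote disequalities can be eliminated. Add a remote variable $z$ with $\G(\X q\Rightarrow z\approx\X y)\wedge\G(\neg\X q\Rightarrow z\approx\X z)$. It holds the value of $y$ at the next $q$-position, if there is one. Then $x\not\approx\fut{q}y$ is equivalent to
\[
(\X\F q\wedge \neg(x\approx z))\;\vee\;\X\F(q\wedge\X\F q\wedge\neg(y\approx z)).
\]
For $x\not\approx\pst{q}y$, use $\G(q\Rightarrow y\approx\X z)\wedge\G(\neg q\Rightarrow z\approx\X z)$ and write $\Pa$ for $\X\F$. Past remote constraints now remain only if $\phi$ is not forward.

\emph{Step 4: shadows.} Add the shadows and (N3). In each requirement that asserts $<$ or $\le$ from a remote variable $r$ to a non-rigid local variable, replace $r$ by $\hat r$. Given (N3), the new requirement implies the old one, and they are equivalent when $\hat r$ equals $r$. By (R3), the other requirements between the two kinds of variables are as in (N5).

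\emph{Step 5: two local variables.} Present requirements go into $\chi$. A universal requirement with $\not\approx$ is as in (N4). A universal requirement with $\approx$ is the conjunction of those with $\le$ and $\ge$. By (R2), no future or past requirement has the relation $\approx$. One with $\not\approx$ is replaced by one with $<$ and one with $>$, for new propositions $p',p''$ with $\G(p\Rightarrow p'\vee p'')$.

Only order relations remain. We treat ${\bowtie}\in\{<,\le\}$; for the other two, reverse all comparisons. Each requirement is replaced by a conjunct of $\chi$ with a new local variable $m$.

A universal requirement is replaced by
\[
\G(p\Rightarrow x\le\X m)\wedge\G(\Pa p\Rightarrow m\le\X m)\wedge\G(\Pa p\wedge q\Rightarrow m\bowtie y).
\]
This implies the requirement by transitivity. Conversely, let $m$ be the largest value of $x$ at an earlier $p$-position.

A past requirement is replaced by
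\[
\G\bigl(\X\Pa q\Rightarrow(q\wedge y\approx\X m)\vee(\Pa q\wedge m\approx\X m)\bigr)\wedge\G(p\Rightarrow\Pa q\wedge x\bowtie m).
\]
Wherever $\Pa q$ holds, the first conjunct makes $m$ a value of $y$ at an earlier $q$-position, so the requirement follows. Conversely, let $m$ be the largest such value.

For a future requirement we use breakpoints, as in \cite{MH84}. Add $\G(p\Rightarrow p_0\vee p_1)$ for new $p_0,p_1$. For each $e\in\{0,1\}$, with its own variable $m$ and proposition $o$, add
\[
\G(p_e\Rightarrow\X o\wedge x\le\X m)\wedge
\G\bigl(o\Rightarrow(q\wedge m\bowtie y)\vee(\X o\wedge m\le\X m)\bigr)\wedge\G\F\neg o .
\]
After a $p_e$-position $i$, the proposition $o$ stays true and $m$ stays at least $\sigma(i,x)$ until $q\wedge m\bowtie y$ holds. This must happen, so the requirement follows.

Conversely, suppose the requirement holds. Choose $0=b_0<b_1<\cdots$ so that every $p$-position before $b_n$ has a witness before $b_{n+1}$. Label the $p$-positions in $[b_n,b_{n+1})$ by $p_{n\bmod2}$. Call a $p_e$-position $i$ \emph{pending} at $j>i$ if it has no witness before $j$. Let $o$ say that some $p_e$-position is pending, and let $m$ be the largest value of $x$ at such a position. The first two conjuncts then hold. The third holds because no $p_e$-position is pending at $b_{n+2}$ when $n\equiv e\pmod 2$.
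\end{proof}

We fix a normal form $\Phi$ with $k$ local variables and consider only the variables of $\Phi$. Frames, paths and classes always concern local nodes. A freshness requirement is written $t=(p_t,x_t,q_t,y_t)$. A \emph{conflict} for $t$ is a pair of nodes $(i,x_t)$, $(j,y_t)$ such that $i<j$, $p_t$ holds at $i$ and $q_t$ holds at $j$.

\section{Layouts and symbolic models}

A \emph{layout} is a word $\lambda=\lambda_1\cdots\lambda_s$ over the alphabet $\{\pt,\fin,\omega,\omega^*\}$. The indices $1,\dots,s$ are its \emph{regions}, and $\lambda_a$ is the \emph{kind} of region $a$. Let $\lambda[n]$ be the ordered sum obtained by reading $\pt$ as one point, $\fin$ as a chain of $n$ points, and $\omega,\omega^*$ as themselves. The layout \emph{fits} $\D$ if $\lambda[n]$ embeds in $\D$ for every $n$.

The \emph{block} of $d\in D$ is the set of all $e$ such that only finitely many elements lie between $d$ and $e$. Blocks are convex and partition $D$. An infinite block is isomorphic to $\omega$, $\omega^*$ or $\mathbb{Z}$.

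\begin{lemma}\label{lem:fit}
The layouts that fit $\D$ form a regular language. If $\D$ has infinitely many finite blocks, then every layout fits $\D$.
\end{lemma}

\begin{proof}
The language is closed under deleting letters, so it is regular by Higman's lemma \cite{H52}. The elements strictly between two distinct finite blocks form a nonempty set with no least and no greatest element, since otherwise one of the blocks would be larger. This set contains copies of both $\omega$ and $\omega^*$. Thus the gaps between $s+1$ finite blocks accommodate any layout of length $s$.
\end{proof}

The language is $(\pt+\fin)^*(\varepsilon+\omega)$ for $\mathbb{N}$, and $(\varepsilon+\omega^*)(\pt+\fin)^*(\varepsilon+\omega)$ for $\mathbb{Z}$, where $\omega^*$ is a single letter. For a dense order it contains all layouts.

Let $E=\emptyset$ if every layout fits $\D$. Otherwise let $E$ be the union of the finite blocks. In both cases $E$ is finite.

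A \emph{symbolic model} of $\Phi$ with layout $\lambda$ consists of:
\begin{itemize}
\item truth values for the propositions, and a frame sequence for the local variables;
\item a value $\tau(u)$, in some infinite set, for each remote node $u$;
\item a region $\rho(u)$ for each node $u$;
\item a set $\fl(u)$ of freshness requirements, its \emph{flags}, for each local node $u$;
\item an infinite set of positions, called \emph{checkpoints}.
\end{itemize}
A path is \emph{forbidden} if it is descending and stays in one region of kind $\omega$ or $\fin$, or if it is ascending and stays in one region of kind $\omega^*$ or $\fin$. A symbolic model must satisfy the following conditions.
\begin{enumerate}[(C1)]
\item $\chi$ holds when its constraints are read from the frames, and $\xi$ holds for $\tau$. Nodes of rigid variables lie in $\pt$-regions. A mixed requirement with a rigid variable holds when $\sigma(u)\bowtie\sigma(v)$ is read as $\rho(u)\bowtie\rho(v)$. The other mixed requirements hold when $\sigma(u)\not\approx\sigma(v)$ is read as ``$u$ and $v$ do not lie in the same $\pt$-region''.
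\item If $u\le v$ in a frame, then $\rho(u)\le\rho(v)$. If $u<v$ in a frame, then $u$ and $v$ do not lie in the same $\pt$-region.
\item Remote nodes with equal values lie in the same region. Remote nodes in the same $\pt$-region have equal values. Moreover $\rho(i,r)\le\rho(i,\hat r)$ for every remote node $(i,r)$.
\item No forbidden path passes through two checkpoints.
\item For every freshness requirement $t$:
\begin{enumerate}[(a)]
\item if $(i,x)$ and $(i+1,y)$ are equal in their frame, and either $t\in\fl(i,x)$, or $x=x_t$ and $p_t$ holds at $i$, then $t\in\fl(i+1,y)$;
\item if $q_t$ holds at $i$, then $t\notin\fl(i,y_t)$;
\item no conflict for $t$ lies within one $\pt$-region;
\item from some position on, two things hold for the nodes in $\fin$-regions: nodes that are equal in a frame have the same flags, and $t\in\fl(i,x_t)$ whenever $p_t$ holds at $i$.
\end{enumerate}
\item For each value $d$, there are only finitely many remote nodes $(i,r)$ with $\tau(i,r)=d$ such that $(i,r)$ and $(i,\hat r)$ lie in the same $\omega^*$-region.
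\item The remote nodes in $\fin$-regions take only finitely many values.
\end{enumerate}

\section{From models to symbolic models}

Fix a model $\sigma$ and its frame sequence. A set $J\subseteq D$ \emph{carries} a path if all the values on the path lie in $J$.

\begin{lemma}\label{lem:partition}
$D$ can be partitioned into at most $4(2k+2|E|+1)$ nonempty convex parts $J$, each of one of the following types:
\begin{enumerate}[(a)]
\item $J$ is a singleton;
\item $J$ is finite, is disjoint from $E$, and carries no infinite ascending or descending path;
\item $J$ contains a copy of $\omega$ and carries no infinite descending path;
\item $J$ has no least element and carries no infinite ascending path, and no set $J_{\ge d}$ with $d\in J$ carries an infinite descending path.
\end{enumerate}
The value of each rigid variable forms a part of type (a).
\end{lemma}

\begin{proof}
To an infinite ascending path, associate the initial segment of all elements that are at most some value on the path. To an infinite descending path, associate the initial segment of all elements that are strictly below every value on the path.

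Suppose two ascending paths have segments $I\subsetneq I'$. The first stays in $I$ and the second eventually leaves $I$ for good. So they occupy different nodes at all late positions. There are only $k$ local nodes at each position, so ascending paths give at most $k$ segments. Similarly, if two descending paths have segments $I\subsetneq I'$, the first eventually stays in $I'$ and the second never enters it. So descending paths also give at most $k$ segments.

Cut $D$ at these segments and on both sides of each element of $E$. This gives at most $2k+2|E|+1$ convex pieces. An infinite constant path is both ascending and descending, so its value is cut off as a singleton. This applies to rigid variables. Singleton pieces get type (a).

Let $H$ be any other piece. It is disjoint from $E$ and carries no infinite constant path. Suppose that $H_{\ge d}$ carries an infinite descending path, for some $d\in H$. The segment of this path does not split $H$, so it is disjoint from $H$. Hence the path reaches the value $d$ and is constant afterwards, a contradiction. Symmetrically, no $H_{\le d}$ carries an infinite ascending path.

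Pick $d\in H$, and let $J$ be $H_{<d}$ (if nonempty) or $H_{\ge d}$. If $J$ carries an infinite descending path, then $J=H_{<d}$ and $J$ has no least element, so it has type (d). If it carries none and contains a copy of $\omega$, it has type (c). In the remaining case $J$ is the reverse of a well-order. An infinite ascending path in it would be eventually constant, so there is none. Such a $J$ is a finite set followed by a set with no least element, either of which may be empty. These have types (b) and (d). Thus $H$ splits into at most four parts.
\end{proof}

\begin{lemma}\label{lem:complete}
Suppose $\Phi$ has a model $\sigma$ in which every remote variable always equals its shadow. Then $\Phi$ has a symbolic model whose layout fits $\D$ and has length at most $8(2k+2|E|+1)$.
\end{lemma}

\begin{proof}
Take the propositions, the frames and $\tau$ from $\sigma$.

\emph{Flags.} Put $t\in\fl(i,x)$ if $\sigma(h,x_t)=\sigma(i,x)$ for some $p_t$-position $h<i$. For a value $d$, put $t\in\fl(d)$ if $\sigma(h,x_t)=d$ for some $p_t$-position $h$. A local node $u$ is \emph{stable} if $\fl(u)=\fl(\sigma(u))$. Each value is taken by only finitely many unstable nodes.

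\emph{The layout.} Go through the parts of Lemma~\ref{lem:partition} in increasing order. A part of type (a), (b) or (c) gives one region, of kind $\pt$, $\fin$ or $\omega$ respectively. This region receives all nodes with values in the part.

A part $J$ of type (d) gives a \emph{lower} region of kind $\omega^*$, followed by an \emph{upper} region. If all the sets $J_{\ge d}$, $d\in J$, are finite, then $J\cong\omega^*$, and the upper region has kind $\fin$. Otherwise some $J_{\ge d}$ contains a copy of $\omega$ or $\omega^*$, and the upper region gets that kind.

We check that this layout $\lambda$ fits $\D$. We may assume that $E$ is the union of the finite blocks, since otherwise every layout fits. Fix $n$. A part of type (a), (c) or (d) contains a copy of its own portion of $\lambda[n]$. For type (d), this is because $\omega^*+n\cong\omega^*$ and every $J_{<d}$ contains a copy of $\omega^*$. A part of type (b) lies inside an infinite block. Enlarge each such part by inserting $n$ new points directly after one of its elements. Then $\lambda[n]$ embeds in the enlarged order. Finitely many such insertions do not change the order type of $\omega$, $\omega^*$ or $\mathbb{Z}$, so the enlarged order is isomorphic to $\D$.

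\emph{Distributing the nodes of a part $J$ of type (d).} Let $N$ be the set of local nodes with values in $J$. Since $J$ has no least element and $\sigma$ takes countably many values, we can choose $d_0>d_1>\cdots$ in $J$ so that every value of $\sigma$ in $J$ is at least some $d_n$. Call a subset of $N$ \emph{thin} if, for each $n$, only finitely many of its nodes have value at least $d_n$.

By K\"onig's lemma there are positions $j_n>n$ such that $J_{\ge d_n}$ carries no descending path from position $n$ to position $j_n$. Let $Z$ consist of the nodes $u\in N$ with $\pos(u)=j_n$ and $\sigma(u)<d_n$ for some $n$. If the upper region has kind $\fin$, add all unstable nodes of $N$ to $Z$. The set $Z$ is thin; for the unstable nodes this uses the finiteness of $J_{\ge d_n}$. Every infinite descending path in $N$ meets $Z$, namely at position $j_n$ for any $n$ after its start.

Let $A=\{u\in N\mid u\preceq z\text{ for some }z\in Z\}$. This set is also thin. Indeed, a node $u\in A$ with value at least $d_n$ lies below one of the finitely many $z\in Z$ with value at least $d_n$. If $u$ is later than $z$, then by Lemma~\ref{lem:path} the set $J_{\ge d_n}$ carries a descending path from $z$ to $u$. By K\"onig's lemma, such paths from $z$ have bounded length.

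The lower region receives $A$ and all remote nodes with values in $J$. The upper region receives $N\setminus A$.

\emph{The conditions.} Condition (C1) holds because the parts are convex and each $\pt$-region consists of all the nodes with one particular value. Condition (C2) holds for the same reasons and because each set $A$ is downward closed in $N$. Conditions (C3) and (C5)(a)--(c) are immediate from the definitions.

There is no infinite forbidden path. For an upper region, note that it avoids $Z$ and that $J$ carries no infinite ascending path. By K\"onig's lemma, each position $i$ has a later position $j$ such that no forbidden path runs from $i$ to $j$. Choosing the checkpoints successively in this way gives (C4).

All but finitely many local nodes in $\fin$-regions are stable, which gives (C5)(d). The only $\omega^*$-regions with remote nodes are lower regions. Since $\sigma(i,\hat r)=\sigma(i,r)$, the thinness of $A$ gives (C6). The only $\fin$-regions with remote nodes come from finite parts, which gives (C7).
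\end{proof}

\section{From symbolic models to models}

A symbolic model has \emph{bounded gaps} if, for some $K$, any $K$ consecutive positions include a checkpoint.

\begin{lemma}\label{lem:sound}
If $\Phi$ has a symbolic model with bounded gaps whose layout $\lambda$ fits $\D$, then $\Phi$ is satisfiable over $\D$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the disjoint union of the set of classes and the set of values of $\tau$. Order the classes by $\preceq$. Put a value $d$ below a class $C$ if $d=\tau(i,r)$ and $(i,\hat r)\preceq C$ for some remote node $(i,r)$. This is a countable partial order in which the values of $\tau$ are minimal. By (C2) and (C3), $\rho$ is well defined and monotone on $\Pi$. Let $\Pi_a$ be the set of elements in region $a$.

By (C4), a forbidden path has fewer than $2K$ nodes. Let $u\preceq v$ be local nodes in region $a$. The path given by Lemma~\ref{lem:path} stays in that region, because $\rho$ is monotone. Therefore
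\begin{align}
\pos(u)&<\pos(v)+2K &&\text{if }\lambda_a\in\{\omega,\fin\},\label{eq:down}\\
\pos(v)&<\pos(u)+2K &&\text{if }\lambda_a\in\{\omega^*,\fin\}.\label{eq:up}
\end{align}
We map each $\Pi_a$ into an order of kind $\lambda_a$.

\emph{Kind $\pt$.} We use the constant map.

\emph{Kind $\omega$.} By \eqref{eq:down}, only finitely many local nodes of the region lie below a given class $C\in\Pi_a$. If a value $\tau(i,r)\in\Pi_a$ lies below $C$ through $(i,\hat r)$, then $(i,\hat r)$ is one of these nodes, by monotonicity of $\rho$. So each element has finitely many predecessors in $\Pi_a$. Enumerate $\Pi_a$ and build a list as follows. For each element in turn, append those of its predecessors and itself that are not yet listed, in an order compatible with $\Pi_a$. This gives an injective monotone map into $\omega$.

\emph{Kind $\omega^*$.} By \eqref{eq:up}, each class has finitely many successors in $\Pi_a$. A value of $\tau$ reaches its successors in $\Pi_a$ through shadow nodes in region $a$, and by (C6) there are finitely many of these. So it too has finitely many successors. As before, we get an injective monotone map into $\omega^*$.

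\emph{Kind $\fin$.} By \eqref{eq:down} and \eqref{eq:up}, a chain in $\Pi_a$ has at most $2Kk$ classes and at most one value of $\tau$. Define the \emph{height} of an element as the length of a longest chain in $\Pi_a$ that ends in it. Heights are bounded.

Let $T$ be a position from which (C5)(d) holds for all $t$. A class is \emph{late} if it has no node before $T$. All nodes of a late class in $\Pi_a$ have the same flags, and we take this set as the \emph{tag} of the class. Every other element of $\Pi_a$ gets a tag of its own. By (C7) there are finitely many tags. Order the tags arbitrarily, and map each element to the pair (height, tag), ordered lexicographically. This is a strictly monotone map into a finite chain.

Together these maps send $\Pi$ monotonically into $\lambda[n]$ for some $n$, and hence into $D$. Give each node the image of its class or of its $\tau$-value, and keep the propositions. We check that this model satisfies $\Phi$.

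By (C2), a strict inequality in a frame joins different regions or lies in a region on which our map is strictly monotone. So the model induces the given frames, and $\chi$ holds. Distinct values of $\tau$ get distinct images; for $\pt$-regions this uses (C3). So $\xi$ holds. Monotonicity gives (N3).

A remote node and a local node get equal values exactly when they lie in the same $\pt$-region. A node in a $\pt$-region compares with any other node as their regions do. Thus (C1) gives (N5).

Finally, let $u,v$ be a conflict for $t$, with $u$ the earlier node. If they were in the same class, Lemma~\ref{lem:path} would give a path from $u$ to $v$ inside that class. By (C5)(a) the flag $t$ would reach $v$, contrary to (C5)(b). So their classes differ. By (C5)(c), they could then get the same value only if both classes were late classes of one $\fin$-region, with the same flags. But in that case $t\in\fl(u)$ by (C5)(d), while $t\notin\fl(v)$. Hence (N4) holds.
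\end{proof}

\section{Periodic models for repeating values}

To obtain bounded gaps we need a pumping lemma for PLRV. Counting values according to their obligations is a familiar technique \cite{BDMSS11,DDG12}. We give a direct proof, because we also need to control the number of values of a certain sort.

Let $\psi$ be a simple PLRV formula. An \emph{event} is a pair $(\theta,y)$, where $\theta$ is $\top$ or a test of $\psi$, and $y$ is a variable of $\psi$. A value $d$ \emph{has} this event at position $h$ if $\sigma(h,y)=d$ and $\sigma,h\models\theta$. A value that occurs in $\sigma$ is \emph{steady} if it has infinitely often every event that it has at all.

\begin{lemma}\label{lem:periodic}
A satisfiable simple PLRV formula $\psi$ has a model in which the truth values of its propositions are ultimately periodic. If $\psi$ is in LRV, this model can be chosen to have only finitely many steady values.
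\end{lemma}

\begin{proof}
Let $\sigma$ satisfy $\psi$. The \emph{profile} of a value at position $i$ has three components: the set of variables that hold it at $i$; its \emph{history}, the set of events it has before $i$; and its \emph{future}, the set of events it has at or after $i$. If $\psi$ is in LRV, we omit the history. Let $L_i$ be the finite set of values occurring at positions up to and including $i$. Let $c_i(\pi)$ be the number of values in $L_i$ with profile $\pi$ at $i$.

By the pigeonhole principle and Dickson's lemma, there is an infinite set of positions at which the same subformulas of $\psi$ hold, and along which the vectors $c_i$ are nondecreasing and have the same support. Take $i$ in this set. Take $j>i$ in this set so large that every $d\in L_i$ has, within $[i,j)$, every event in its future at $i$, and every until-subformula true at $i$ is fulfilled within $[i,j)$.

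\emph{Construction.} The new model $\sigma'$ consists of the positions of $\sigma$ before $i$, followed by copies $0,1,2,\dots$ of the segment $[i,j)$. The values in copy $n$ are renamed by an injection $h_n$ defined on $L_j$. We maintain a finite queue of values, each with a recorded profile. Initially it holds $L_i$, with the profiles at $i$. Step $n$ is as follows.
\begin{enumerate}
\item For each $d\in L_i$, let $h_n(d)$ be the first value in the queue, not yet chosen in this step, whose record is the profile of $d$ at $i$.
\item Do the same for each $d\in L_j\setminus L_i$, if such a value is left. Otherwise let $h_n(d)$ be a value never used before.
\item Move the values $h_n(L_i)$ to the back of the queue, and append the new values. For each $d\in L_j$, set the record of $h_n(d)$ to the profile of $d$ at $j$.
\end{enumerate}

The following invariant holds before each step: every record is in the support of $c_i$; each profile $\pi$ is recorded at least $c_i(\pi)$ times; and each variable appears in the first component of exactly one record. The invariant makes item 1 possible. It is preserved because $c_j\ge c_i$, the two supports agree, and item 1 chooses every value whose record has a nonempty first component. It also gives
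\[
h_0(\sigma(i,x))=\sigma(i,x),\qquad h_{n+1}(\sigma(i,x))=h_n(\sigma(j,x)).
\]
So each local constraint has the same truth value at a position of $\sigma'$ as at the position of $\sigma$ from which it was copied, which we call its \emph{original}.

Every value $e$ in the queue is eventually chosen in item 1. Indeed, whenever it is not chosen there, a value ahead of it with the same record moves behind it, and nothing ever moves ahead of it.

\emph{Correctness.} For the moment, evaluate the tests in the events of $\sigma'$ at the original positions. We claim that the record of a value $e$ before step $n$ lists exactly the events that $e$ has before copy $n$, and exactly those it has from copy $n$ on. For histories this follows by induction on $n$. For futures, note that whenever $e$ is chosen, its old recorded future is the union of its events in that copy and its new recorded future. So $e$ has no event outside its recorded future. It has had every event in it by the end of the next copy for which it is chosen in item 1.

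By the claim, the value at any node of $\sigma'$ has the same set of later events as the value at the original node. If histories are kept, it also has the same set of earlier events. We now see by induction on subformulas that each holds at a position of $\sigma'$ exactly when it holds at the original. For remote constraints, use the equality of event sets and the induction hypothesis for the test. For temporal operators the argument is that of \cite{SC85}: their one-step expansion laws are respected since $i$ and $j$ satisfy the same subformulas, and an until-formula left pending at the end of a copy is fulfilled in the next copy. So $\sigma'$ satisfies $\psi$, and its propositions are ultimately periodic.

\emph{Steady values.} Suppose $\psi$ is in LRV and has $\ell$ variables. Fix a set $B$ of events. A steady value whose set of events is $B$ always has recorded future $B$. Once the queue contains $|L_j|+\ell$ such values, at least $|L_j|$ of them have the record $(\emptyset,B)$ before every later step. From then on, item 2 introduces no new value for any $d$ with profile $(\emptyset,B)$ at $i$. But the set of all events of a new value $h_n(d)$ is the future of $d$ at $i$. So no further value with event set $B$ appears. As there are finitely many sets $B$, there are finitely many steady values.
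\end{proof}

\section{The decidability result}

\begin{lemma}\label{lem:encode}
Given $\Phi$ and a number $s$ in unary, one can compute in polynomial time a simple PLRV formula $\Psi_s$ such that:
\begin{enumerate}[(i)]
\item if $\Phi$ has a symbolic model with a fitting layout of length $s$, then $\Psi_s$ is satisfiable;
\item if $\Psi_s$ is satisfiable, then $\Phi$ has such a symbolic model with bounded gaps.
\end{enumerate}
If $\xi$ is in LRV, so is $\Psi_s$. If $\Phi$ has no remote variables, $\Psi_s$ has no constraints.
\end{lemma}

\begin{proof}
The remote variables of $\Phi$ represent $\tau$. Propositions represent the entries of the current frame, the flags and the checkpoints. A proposition $[x\in a]$ says that the current node of $x$ is in region $a$. Further propositions, constant in time, give the kinds $\lambda_1,\dots,\lambda_s$ and an accepting run on $\lambda$ of the fixed finite automaton from Lemma~\ref{lem:fit}. A condition that depends on the kind of a region is guarded by these propositions.

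LTL formulas of polynomial size say that these data are well formed: the frames are total preorders that agree on overlaps, each node has exactly one region, and there are infinitely many checkpoints. Conditions (C1), (C2), (C5) and the last part of (C3) are written down directly, with $\xi$ as a conjunct. Where two distant nodes are involved, we distinguish cases on the region of the first. For example, a future mixed requirement with a rigid variable becomes
\[
\G\bigwedge_a\Bigl(p\wedge[x\in a]\Rightarrow\X\F\bigl(q\wedge\bigvee_{b\,:\,a\bowtie b}[y\in b]\bigr)\Bigr).
\]

For the first part of (C3) we use, for all remote $r,r'$ and all $a$,
\[
\G\Bigl([r\in a]\Rightarrow(r\approx r'\Rightarrow[r'\in a])\wedge\neg\bigl(r\approx\fut{\neg[r'\in a]}r'\bigr)\Bigr).
\]
For its second part, if there are remote variables, we add variables $z_a$ with $\G(z_a\approx\X z_a)$. When $\lambda_a=\pt$, we require $\G([r\in a]\Rightarrow r\approx z_a)$ for each remote variable $r$ of $\Phi$.

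For (C4), use a proposition to mark nodes of each local variable. Whenever $(i,x),(i+1,y)$ is a descending path in a region of kind $\omega$ or $\fin$, and $i$ is a checkpoint or $(i,x)$ is marked, require $(i+1,y)$ to be marked. Also require that no node at a checkpoint is marked. Such a marking exists exactly when no path of this sort passes through two checkpoints. Ascending forbidden paths are handled by a second marking.

For (C6), let $\mu_r$ say that $r$ and $\hat r$ lie in the same $\omega^*$-region, and put $\nu_r=\mu_r\wedge\neg(r\approx\fut{\mu_r}r)$. The formula
\[
\G\bigl(\mu_r\Rightarrow\nu_r\vee r\approx\fut{\nu_r}r\bigr)
\]
says that each value taken by $r$ at a $\mu_r$-position has a last such occurrence. Taken for all $r$, these formulas express (C6).

It remains to treat (C7). Let $f_r$ say that $r$ lies in a $\fin$-region. If $\xi$ is not in LRV, we add $\F\G(f_r\Rightarrow r\approx\X\F^{-1}r)$ for each remote variable $r$ of $\Phi$. Given (C3), this is equivalent to (C7). If $\xi$ is in LRV, we add instead
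\begin{equation}\label{eq:steady}
\F\G\bigl(f_r\wedge\theta\Rightarrow r\approx\fut{\theta}r\bigr)
\end{equation}
for each such $r$ and each $\theta$ that is $\top$ or a test used so far. This introduces no new test other than $\top$. Condition (C7) implies \eqref{eq:steady}, because from some position on the finitely many values concerned have only events that they have infinitely often. This proves (i).

For (ii), take the model of $\Psi_s$ given by Lemma~\ref{lem:periodic}. Its set of checkpoints is infinite and ultimately periodic, so the gaps are bounded. Only (C7) in the LRV case needs an argument. Let $T\ge1$ be a position from which all the implications in \eqref{eq:steady} hold. Consider a value in a $\fin$-region that does not occur before $T$. It is not the value of any $z_a$, so by (C3) all its occurrences lie in that region. By \eqref{eq:steady} it is steady. There are only finitely many steady values, so (C7) holds.
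\end{proof}

\begin{theorem}\label{thm:main}
Let $\D$ be any infinite linear order and let $\R$ be one-sided. The satisfiability problem for $\CLRV[\R](\D)$ is decidable. More precisely, it is
\begin{enumerate}[(i)]
\item polynomial-time equivalent to the satisfiability problem for PLRV;
\item 2EXPSPACE-complete for forward formulas;
\item PSPACE-complete for formulas without remote variables.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $\phi$, compute $\Phi$ by Lemma~\ref{lem:nf}. Let $\Psi$ be the disjunction of the formulas $\Psi_s$ for $1\le s\le8(2k+2|E|+1)$. If $\phi$ is satisfiable, so is $\Psi$, by Lemmas~\ref{lem:nf}, \ref{lem:complete} and \ref{lem:encode}(i). If $\Psi$ is satisfiable, so is $\phi$, by Lemmas~\ref{lem:encode}(ii), \ref{lem:sound} and \ref{lem:nf}.

In the three cases, $\Psi$ belongs to PLRV, to LRV and to LTL with past, respectively. Conversely, these three logics are contained in the three classes of formulas, when all their variables are taken to be remote. The claims now follow from Theorem~\ref{thm:lrv} and the complexity of LTL.
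\end{proof}

The reduction depends on $\D$ only through the number $|E|$ and the finite automaton of Lemma~\ref{lem:fit}. These exist for every $\D$, although we do not claim to compute them from a description of $\D$. For $\mathbb{N}$, $\mathbb{Z}$ and dense orders, $E$ is empty and the languages were given above.

The formulas of $\CLRV^{\XF}(\D)$ are forward and include those of $\mathrm{CLTL}^{\XF}$. This answers the first question of \cite{B22}.

\begin{corollary}
Satisfiability for $\CLRV^{\XF}(\D)$ is 2EXPSPACE-complete for every infinite linear order $\D$, and in particular over $\mathbb{N}$ and over $\mathbb{Z}$.
\end{corollary}

\chapter{Undecidability results}

\section{Introduction}

We show that Theorem~\ref{thm:main} fails without one-sidedness, and also without rule (R2). The same argument applies to the logic $\mathrm{LRC}^{\top}(\D)$ of \cite{B22} with its past remote constraint removed. That logic has a single kind of variable and the grammar
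\[
\phi::=x\approx\X^iy\mid x\approx\X\F y\mid x<\X\F y\mid x>\X\F y\mid\neg\phi\mid\phi\wedge\phi\mid\X\phi\mid\phi\U\phi .
\]

\begin{problem}
Given a formula of $\mathrm{LRC}^{\top}(\D)$ without past remote constraints, is it satisfiable over $\D$?
\end{problem}

The reductions in \cite{B22} match values in both directions of time. Matching in one direction is enough to simulate a faulty machine. This idea is known from metric temporal logic \cite{OW06} and from LTL with the freeze quantifier \cite{DL09}. We apply it by representing a counter as the lag between two nondecreasing variables.

\section{Proof of Undecidability}

We assume that $\D$ contains a copy of $\omega$, which we identify with $\mathbb{N}$. Otherwise it contains a copy of $\omega^*$, and all comparisons below are reversed.

Take a counter automaton and an infinite sequence of consecutive transitions from its initial state. In the incrementing semantics, the least possible value $n_i$ of a counter before step $i$ is computed from $n_0=0$ by the rules $n\mapsto n+1$ for an increment and $n\mapsto\max(n-1,0)$ for a decrement. The sequence is a run exactly when, for each counter, $n_j=0$ at every zero test $j$. Here $n_j$ is the maximum, over $i\le j$, of the number of increments minus the number of decrements in $[i,j)$.

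In the lossy semantics, the greatest possible value $n_i$ is computed by $n\mapsto n+1$, $n\mapsto n-1$, and $n\mapsto0$ for a zero test. The sequence is a run exactly when these values are never negative.

Use one proposition for each transition. Let $\psi_0$ be an LTL formula saying that they spell a sequence of consecutive transitions from the initial state that visits accepting states infinitely often. For each counter take two variables $x,y$, and write $x_i,y_i$ for their values at $i$. Let $\mathit{inc}$, $\mathit{dec}$ and $\mathit{zero}$ say that the current transition performs that operation on this counter.

\medskip
\emph{Future repetitions.} Consider $\psi_0$ together with the following properties for each counter:
\begin{enumerate}[(P1)]
\item $x$ and $y$ are nondecreasing;
\item $\G(\mathit{inc}\Leftrightarrow x\not\approx\X x)\wedge\G(y\not\approx\X y\Rightarrow\mathit{dec})\wedge\G(\mathit{zero}\Rightarrow x\approx y)$;
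\item $\G\bigl(\mathit{inc}\wedge\F\mathit{zero}\Rightarrow\X(x\not\approx y\wedge x\approx\X\F y)\bigr)$.
\end{enumerate}
We claim that they have a model exactly when there is an accepting incrementing run.

Given such a run, let $x_i$ be the number of increments before $i$, and let $y_i=x_i-n_i$. Then (P1) and (P2) hold. Just after an increment we have $y<x$. The variable $y$ grows in unit steps and equals $x$ at the next zero test, if there is one. So (P3) holds.

Conversely, take a model, a zero test at $j$ and an increment at $i<j$. By (P1) and (P3), $y_{i+1}<x_{i+1}$, and $y$ later takes the value $x_{i+1}$. Suppose it first does so at position $h+1$. Then $h>i$, and $h$ is a decrement by (P2). Also $y_h<x_{i+1}\le x_j=y_j$, so $h<j$. Different increments give different values $x_{i+1}$, and hence different positions $h$. So every interval ending just before $j$ has at least as many decrements as increments. Thus $n_j=0$.

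\medskip
\emph{Past repetitions.} Now consider $\psi_0$ and (P1) together with
\begin{itemize}
\item[(P2$'$)] $x\approx y\wedge\G(x\not\approx\X x\Rightarrow\mathit{inc})\wedge\G(\mathit{zero}\Rightarrow\X(x\approx y))$;
\item[(P3$'$)] $\G\bigl(\mathit{dec}\Rightarrow y\not\approx\X y\wedge\X(y\approx\X\F^{-1}x)\bigr)$.
\end{itemize}
We claim that they have a model exactly when there is an accepting lossy run.

Given such a run, define $x_i$ and $y_i$ as before, using the lossy values $n_i$. Then (P1) and (P2$'$) hold. At a decrement $h$ we have $y_{h+1}=y_h+1\le x_h$, and $x$ has already taken all values from $0$ to $x_h$. So (P3$'$) holds.

Conversely, take a model, and let $i$ be $0$ or a position just after a zero test. Then $x_i=y_i$. A decrement at $h\ge i$ gives a value $y_{h+1}>x_i$ that $x$ takes no later than $h$. So $x$ first reaches this value by an increment in $[i,h)$. Different decrements give different values, and hence different increments. So every interval starting at $i$ has at least as many increments as decrements, and the lossy values are never negative.

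\medskip
\emph{Expressing (P1).} Let $v$ be $x$ or $y$. If $v$ is a local variable, use $\G(v\le\X v)$. In $\mathrm{LRC}^{\top}(\D)$, use $\G\neg(v>\X\F v)$, and replace the propositions by equalities between new variables.

Finally, suppose that $\R$ is not one-sided, and take $x$ and $y$ to be remote. Introduce local variables $l,u$ for each $v$. If $\R$ contains $\approx$, use $\G(v\approx l\wedge l\le\X l)$. Otherwise $\R$ contains some ${\bowtie_1}\in\{>,\ge\}$ and some ${\bowtie_2}\in\{<,\le\}$. Then use
\[
\G\bigl(v\bowtie_1l\;\wedge\;v\bowtie_2u\;\wedge\;(v\approx\X v\vee u<\X l)\bigr).
\]
If $v$ changes at $i$, this gives $v_i\le u_i<l_{i+1}\le v_{i+1}$, so $v$ is nondecreasing. Conversely, in the model built from a run, replace each value $n$ of $v$ by $3n+1$, and give $l$ and $u$ the values $3n$ and $3n+2$.

Together with Theorem~\ref{thm:faulty}, these reductions prove the following.

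\begin{theorem}\label{thm:undec}
Over every infinite linear order $\D$, satisfiability is undecidable for:
\begin{enumerate}[(i)]
\item $\CLRV[\R](\D)$ when $\R$ is not one-sided, already for forward formulas in which local and remote variables are compared only at the same position;
\item constraint LTL extended by positive occurrences of $x\approx\X\F y$, and constraint LTL extended by positive occurrences of $x\approx\X\F^{-1}y$;
\item $\mathrm{LRC}^{\top}(\D)$ without past remote constraints.
\end{enumerate}
\end{theorem}

Part (ii) shows that neither half of rule (R2) can be dropped. Part (iii) answers the second question of \cite{B22}. Part (i) and Theorem~\ref{thm:main} give the following classification.

\begin{corollary}
For every infinite linear order $\D$ and every $\R\subseteq\{<,\le,\approx,\not\approx,\ge,>\}$, satisfiability for $\CLRV[\R](\D)$ is decidable if and only if $\R$ is one-sided.
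\end{corollary}

\chapter*{Conclusion}

The decidability theorem of \cite{B22} holds over every infinite linear order, with the same complexity as the logic of repeating values. It extends to remote order and freshness constraints on local variables, and to one-sided interaction between local and remote variables (Theorem~\ref{thm:main}). Any set of asserted relations that is not one-sided gives undecidability, and so do demanded repetitions of local values (Theorem~\ref{thm:undec}).

Our classification is by the relation that a constraint asserts. A finer one would also distinguish local from remote constraints, and we have not settled it. For instance, we do not know whether satisfiability is decidable if the only interaction is a positive constraint $x\approx\X\F r$, with $x$ local and $r$ remote. Nor do we know whether rule (R1) can be relaxed to allow positive constraints $r<\X\F r'$.

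\end{document}
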